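# A Short Proof of the Diagonalization Theorem for Hierarchical Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Hierarchical Imitation Learning (HIL), the low-level and high-level policies of an expert are inferred from its states and actions while its options stay hidden. For finite stationary models satisfying rank and support conditions, Nguyen, Molloy, Nair, and Paschalidis showed that certain exact moments, weighted by an invertible kernel matrix, reveal the low-level policy through a joint diagonalization. We give a short proof of this theorem, and of their formula for the high-level policy, under the same hypotheses. Both follow by cancelling factors in the identity $ZZ^+Z=Z$. The same cancellation, applied to one state transition at a time, replaces their order recovery process by a matching of equal eigenvectors. It recovers both policies up to one relabeling of the options in each class of states linked by common successors, and this ambiguity is unavoidable.

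*Keywords:* Options, Imitation Learning, Method of Moments, Joint Diagonalization, Identifiability.

## 1. INTRODUCTION

In the options framework of Sutton et al. (1999), a high-level policy switches among several low-level policies, and the active one selects the actions. *Hierarchical Imitation Learning* (HIL) asks for both levels, given demonstrations that record only states and actions. In this paper, we simplify the theory behind the spectral solution of this problem.

Because the options are hidden, HIL has often been approached by Expectation-Maximization (Daniel et al., 2016), for which the guarantees are local (Zhang and Paschalidis, 2021). Nguyen et al. (2023) introduced a method of moments instead. Their main result, Theorem 3.2, exhibits the low-level policy as the joint spectrum of a family of observable matrices. A separate process sorts the eigenvectors by state and option, and their Theorem 3.3 then gives the high-level policy. We know of no other proof of these results.

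The diagonalization of three-way moments is an established technique (Chang, 1996; Hsu et al., 2012; Anandkumar et al., 2012). We take from this literature the use of a generic linear combination and the normalization of eigenvectors to probability vectors. In econometrics, Kasahara and Shimotsu (2009) divide out an observed transition law before diagonalizing, Hu and Shum (2012) treat latent variables that change over time, and Higgins and Jochmans (2023) bring decompositions at different observed states into a common order. Connected components of a bipartite transition graph also govern the recovery of mixtures of Markov chains (Spaeh and Tsourakakis, 2023), and Schur (2026) uses connectedness to align latent action labels.

Our contribution is a shorter route through the results of Nguyen et al. (2023). We prove their two theorems, with unchanged hypotheses and conclusions, from one conditioning step and one cancellation rule. Under their Assumptions 1–5, the same rule shows that the eigenvalues attached to a single transition give the low-level policy, while the eigenvectors carry the labels and the high-level policy. The labels are determined up to one permutation in each class of states linked by common successors. Nguyen et al. assert, outside their theorems, recovery up to a single permutation. We obtain this when there is one class, and show that it is impossible with several classes and at least two options. All our results concern exact moments, as do their theorems.

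*Notation:* We write $X[i,j]$, $X^{\mathrm T}$, and $X^+$ for the entries, transpose, and Moore–Penrose inverse of a matrix $X$. The symbols $I$, $e_j$, and $\mathbf 1$ stand for an identity matrix, a coordinate vector, and the all-ones column vector, and $\otimes$ is the Kronecker product. Given one matrix $X_s$ for each state $s$, the symbol $X$ without a subscript is the block-diagonal matrix with blocks $X_s$.

## 2. PROBLEM FORMULATION

In this section, we recall the model and hypotheses of Nguyen et al. (2023).

### 2.1 The Options Framework

The option $O_t$, state $S_t$, and action $A_t$ take values in finite sets $\mathcal O$, $\mathcal S$, and $\mathcal A$ of known sizes $\omega$, $\zeta$, and $\alpha$. Starting from a random pair $(O_1,S_1)$, each variable is drawn, conditionally on all earlier ones, according to

$$A_t\sim\pi_{lo}(\cdot\mid S_t,O_t),\qquad S_{t+1}\sim\Phi(\cdot\mid S_t,A_t),\qquad O_{t+1}\sim\pi_{hi}(\cdot\mid O_t,S_{t+1}).$$

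### 2.2 The HIL Problem

The task is to determine $\pi_{lo}$ and $\pi_{hi}$ from the law of the states and actions.

*Definition 2.1.* The matrices $\Pi^{lo}_s\in\mathbb R^{\omega\times\alpha}$, $\Pi^{hi}_s\in\mathbb R^{\omega\times\omega}$, $\Phi_a\in\mathbb R^{\zeta\times\zeta}$, and $\Xi_s\in\mathbb R^{\zeta\times\omega}$ have entries

$$\begin{aligned}
\Pi^{lo}_s[o,a]&=\pi_{lo}(a\mid s,o), & \Pi^{hi}_s[o,o']&=\pi_{hi}(o'\mid o,s),\\
\Phi_a[s,s']&=\Phi(s'\mid s,a), & \Xi_s[r,o]&=P(S_1=r,\,O_1=o,\,S_2=s).
\end{aligned}$$

*Definition 2.2.* We write $s\to s'$ if $\Phi_a[s,s']>0$ for some $a$. In that case $s'$ is a *successor* of $s$, and $s$ is a *predecessor* of $s'$.

The following assumptions are in force throughout.

*Assumption 1.* Every $\Pi^{lo}_s$ has full row rank.

*Assumption 2.* Every $\Pi^{hi}_s$ is invertible.

*Assumption 3.* Every $\Xi_s$ has full column rank.

*Assumption 4.* If $s\to s'$, then $\Phi_a[s,s']>0$ for every $a$.

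*Assumption 5.* The chain $(O_t,S_t)$ is stationary.

*Remark 2.1.* By Assumption 3, every state $s$ has a predecessor and satisfies $P(S_2=s)>0$. By Assumption 4, the relation $s\to s'$ is then equivalent to the observable condition $P(S_2=s,S_3=s')>0$.

## 3. SPECTRAL METHOD OF MOMENTS

In this section, we factor the moments, prove the two theorems of Nguyen et al. (2023) under their original numbers, and then recover the policies.

### 3.1 Moments in HIL

The moments are the $\zeta\times\alpha$ matrices

$$\begin{aligned}
K_s[r,b]&=P(S_1=r,\,S_2=s,\,A_2=b),\\
U^a_{ss'}[r,b]&=P(S_1=r,\,S_2=s,\,A_2=a,\,S_3=s',\,A_3=b).
\end{aligned}$$

Put $R^a_{ss'}=U^a_{ss'}/\Phi_a[s,s']$ if $s\to s'$, and $R^a_{ss'}=0$ otherwise. Let $R_{ss'}=\sum_aR^a_{ss'}$. These matrices are observable: the denominator is $P(S_3=s'\mid S_2=s,A_2=a)$, and the numerator vanishes if the conditioning event has probability zero.

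To factor them, set

$$F_s=\Xi_s\Pi^{hi}_s,\qquad G_s=\Pi^{hi}_s\Pi^{lo}_s,\qquad D^a_s=\operatorname{diag}(\Pi^{lo}_se_a).$$

By Assumptions 1–3, $F_s$ has full column rank and $G_s$ has full row rank. Moreover, $F_s[r,o]=P(S_1=r,S_2=s,O_2=o)$, and row $o$ of $G_s$ is the law of the next action of an expert who enters $s$ holding option $o$. Conditioning on $O_2$ therefore gives

$$K_s[r,b]=\sum_oF_s[r,o]\,\Pi^{lo}_s[o,b],\qquad
U^a_{ss'}[r,b]=\sum_oF_s[r,o]\,\Pi^{lo}_s[o,a]\,\Phi_a[s,s']\,G_{s'}[o,b].$$

Since $\sum_aD^a_s=I$, we obtain, for every $s$ and every successor $s'$ of $s$,

$$K_s=F_s\Pi^{lo}_s,\qquad R^a_{ss'}=F_sD^a_sG_{s'},\qquad R_{ss'}=F_sG_{s'}.\tag{1}$$

### 3.2 Diagonalizable Forms

Our only tool is the following standard rule.

*Lemma 3.1.* If $X\in\mathbb R^{m\times k}$ and $Y\in\mathbb R^{k\times n}$ have rank $k$, then $Y(XY)^+X=I$.

**Proof.** In $XY(XY)^+XY=XY$, cancel $X$ on the left and $Y$ on the right. □

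The main theorem involves two choices. The first is an invertible *kernel matrix* $\Psi\in\mathbb R^{\zeta\times\zeta}$ with $\Psi[s,s']=0$ unless $s\to s'$. Let $\hat M_a$ be the matrix whose $(s,s')$ block is $\Psi[s,s']R^a_{ss'}$, and let $\hat M=\sum_a\hat M_a$. These are the surrogate moments in Equations (5) and (6) of Nguyen et al. (2023), written blockwise. The second choice is, for each $s$, a matrix $V_s\in\mathbb R^{\alpha\times\omega}$ whose columns are $\omega$ leading orthonormal right singular vectors of $K_s$.

*Theorem 3.2* (Nguyen et al., 2023). Let Assumptions 1–5 hold, let $\Psi$ and $V$ be as above, and put $\Lambda_a=\operatorname{diag}(D^a_1,\dots,D^a_\zeta)$. Then $B=(\Psi\otimes I_\omega)\Pi^{hi}\Pi^{lo}V$ is invertible, and

$$V^{\mathrm T}\hat M^+\hat M_aV=B^{-1}\Lambda_aB\qquad\text{for all }a\in\mathcal A.\tag{2}$$

**Proof.** The matrix $Y=(\Psi\otimes I_\omega)\Pi^{hi}\Pi^{lo}$ has full row rank and blocks $\Psi[s,s']G_{s'}$. Thus (1) gives $\hat M_a=F\Lambda_aY$ and $\hat M=FY$. With $C=V^{\mathrm T}\hat M^+F$ and $B=YV$, the left side of (2) is $C\Lambda_aB$.

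Each $K_s=F_s\Pi^{lo}_s$ has rank at most $\omega$, so $K_sV_sV_s^{\mathrm T}=K_s$. Cancelling $F_s$ gives $\Pi^{lo}VV^{\mathrm T}=\Pi^{lo}$, and hence $YVV^{\mathrm T}=Y$. By Lemma 3.1,

$$BC=YVV^{\mathrm T}\hat M^+F=Y(FY)^+F=I.$$

Both $B$ and $C$ are $\zeta\omega\times\zeta\omega$, so $C=B^{-1}$. □

This completes the proof of the main theorem. The formula for the high-level policy is a second use of the lemma. Let $\hat K_{ss'}$ denote the $(s,s')$ block of $\hat M$.

*Theorem 3.3* (Nguyen et al., 2023). In the setting of Theorem 3.2, fix $s'$ and let $w\in\mathbb R^\zeta$ satisfy $\sum_sw[s]\Psi[s,s']=1$. For every $\omega\times\omega$ permutation matrix $\mathcal P$,

$$\mathcal P\Pi^{hi}_{s'}\mathcal P^{\mathrm T}=\sum_sw[s]\;\mathcal P\Pi^{lo}_sK_s^+\hat K_{ss'}(\Pi^{lo}_{s'})^+\mathcal P^{\mathrm T}.\tag{3}$$

**Proof.** We have $\hat K_{ss'}=\Psi[s,s']F_s\Pi^{hi}_{s'}\Pi^{lo}_{s'}$. Lemma 3.1 gives $\Pi^{lo}_sK_s^+F_s=I$ and $\Pi^{lo}_{s'}(\Pi^{lo}_{s'})^+=I$. The term indexed by $s$ is therefore $w[s]\Psi[s,s']$ times the left side of (3). □

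### 3.3 Recovery of the Policies

Diagonalizing (2) mixes the eigenvectors of all the states, which must then be sorted. Working with one transition at a time keeps them apart, and requires neither $\Psi$ nor $V$.

*Theorem 3.4.* Let Assumptions 1–5 hold and let $s\to s'$. Consider row vectors $\ell,g\in\mathbb R^\alpha$ with $\ell\mathbf 1=g\mathbf 1=1$. The solutions of

$$g\,R_{ss'}^+R^a_{ss'}=\ell[a]\,g\qquad\text{for all }a\in\mathcal A\tag{4}$$

are exactly the $\omega$ pairs $(\ell,g)=(e_o^{\mathrm T}\Pi^{lo}_s,\;e_o^{\mathrm T}G_{s'})$ with $o\in\mathcal O$.

**Proof.** By (1) and Lemma 3.1,

$$G_{s'}R_{ss'}^+R^a_{ss'}=D^a_sG_{s'},\tag{5}$$

so the listed pairs are solutions. Conversely, summing (4) over $a$ gives $g=xG_{s'}$ with $x=gR_{ss'}^+F_s$. Substituting this into (4), using (5), and cancelling $G_{s'}$ gives $xD^a_s=\ell[a]x$ for all $a$. Hence $\ell=e_o^{\mathrm T}\Pi^{lo}_s$ whenever $x[o]\ne0$. The rows of $\Pi^{lo}_s$ are distinct and $x\mathbf 1=g\mathbf 1=1$, so $x=e_o^{\mathrm T}$ for some $o$. □

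One eigendecomposition solves (4). For $\eta\in\mathbb R^\alpha$ outside finitely many hyperplanes, the $\omega$ entries of $\Pi^{lo}_s\eta$ are distinct and nonzero. By (5), they are eigenvalues of $\sum_a\eta[a]R_{ss'}^+R^a_{ss'}$. This matrix has rank at most $\omega$, so they are simple and are its only nonzero eigenvalues. Their left eigenvectors, scaled to have sum one, are the vectors $g$, and then $\ell[a]=gR_{ss'}^+R^a_{ss'}\mathbf 1$.

The vectors $g$ depend only on the destination $s'$, so they can carry labels between its predecessors.

*Definition 3.1.* Two states are *linked* if they have a common successor. A *class* is a connected component of the resulting graph on $\mathcal S$.

The policies are recovered as follows.

**Step 1:** Solve (4) for every transition $s\to s'$.

**Step 2:** At one state in each class, number the vectors $\ell$ arbitrarily. Extend the numbering along a spanning tree of the class: for linked states with common successor $s'$, give the same number to the vectors $\ell$ that are paired with the same $g$ at $s'$. Stack the vectors $\ell$ of state $s$ in this order to form $\bar\Pi^{lo}_s$.

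**Step 3:** For each $s'$, choose a predecessor $s$. Stack the vectors $g$ of $s\to s'$ in the order of their partners $\ell$ to form $\bar G_{s'}$, and set $\bar\Pi^{hi}_{s'}=\bar G_{s'}(\bar\Pi^{lo}_{s'})^+$.

*Theorem 3.5.* Under Assumptions 1–5, there are permutation matrices $\mathcal P_s$, constant on each class, such that Steps 1–3 return

$$\bar\Pi^{lo}_s=\mathcal P_s\Pi^{lo}_s,\qquad\bar\Pi^{hi}_{s'}=\mathcal P_s\Pi^{hi}_{s'}\mathcal P_{s'}^{\mathrm T}\qquad\text{for all }s\to s'.\tag{6}$$

In particular, if there is one class, both policies are recovered up to a single relabeling of the options.

**Proof.** The rows of $G_{s'}$ are distinct. By Theorem 3.4, vectors $\ell$ paired with the same $g$ at $s'$ therefore belong to the same option. So Step 2 carries the initial permutation through the class, which gives the first identity. Step 3 then forms $\bar G_{s'}=\mathcal P_sG_{s'}=(\mathcal P_s\Pi^{hi}_{s'}\mathcal P_{s'}^{\mathrm T})\bar\Pi^{lo}_{s'}$ and cancels the last factor. □

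There is one class if some state is a successor of every state, as in the experiment of Nguyen et al. (2023). There is also one class if the transition graph is connected and has a loop at every state. The Appendix shows that no method can remove the ambiguity in (6).

### 3.4 Discussion

The factorization (1) is that of Nguyen et al. (2023), obtained here by summing over one hidden variable. Their proof of Theorem 3.2 also uses a separate lemma, which compares row spaces in both directions to show that $\Pi^{lo}V$ is invertible. It then pseudo-inverts a product of five matrices factor by factor. The general multi-view argument (Anandkumar et al., 2012, Lemma 3.2 of the arXiv version) likewise takes the invertibility of the projected factors as an input. In our proof, no pseudo-inverse is evaluated, and the equation $BC=I$ supplies invertibility and similarity together.

The larger saving is in the recovery. The original process separates all $\zeta\omega$ eigenvalues, groups the eigenvectors by linear dependence of their blocks, removes unknown scalings with entrywise inverses, and matches columns against $\Psi^{-1}$. It then applies (3). Theorems 3.4 and 3.5 replace all of these steps and use only (1) and Lemma 3.1. They also allow two states to share a row of the low-level policy, in which case the $\zeta\omega$ eigenvalues cannot be separated.

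## 4. EXAMPLES

In this section, two examples mark the scope of the results. In both, $\mathcal O=\mathcal A=\{1,2\}$, the environment ignores the action, and the $\Pi^{lo}_s$ are arbitrary invertible stochastic matrices. Each state has a mark $x(s)\in\{1,2\}$. On entering $s$, the expert keeps its option with probability $1/2$ and otherwise sets it to $x(s)$. Thus $\Pi^{hi}_s=\frac12(I+\mathbf 1e_{x(s)}^{\mathrm T})$, which has determinant $1/2$. With a stationary start, only Assumption 3 needs checking.

*Example 4.1 (Two classes).* Let the states be the pairs $(x,i)\in\{1,2\}\times\{0,1\}$, with mark $x$. From $(x,i)$, move to $(1,1-i)$ or $(2,1-i)$ with equal probability. The stationary law gives $(o,(x,i))$ mass $3/16$ if $o=x$, and $1/16$ otherwise. The nonzero rows of every $\Xi_s$ then form the invertible matrix

$$\frac1{32}\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$

The chain is irreducible, and the permutation $(x,i)\mapsto(x,1-i)$ provides an invertible $\Psi$. All hypotheses of Theorem 3.2 hold, yet $i=0$ and $i=1$ are different classes. By Proposition A.1, recovery up to a single relabeling is impossible, even if all eight rows of the low-level policy are distinct.

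*Example 4.2 (No invertible kernel matrix).* Let $\mathcal S=\{1,\dots,5\}$, with $x(1)=1$ and all other marks equal to $2$. From states $1$ and $2$, move uniformly on $\mathcal S$. From the other states, move uniformly on $\{1,2\}$. Every state leads to $1$ and $2$ with equal probability, so the previous option has the same law on entering either. Hence

$$P(O_t=1\mid S_t=1)-P(O_t=1\mid S_t=2)=\tfrac12.$$

The first two rows of each $\Xi_s$ are positive multiples of these two distinct conditional laws of $O_t$, so Assumption 3 holds. The last three rows of any $\Psi$ are supported on two columns, so $\Psi$ is singular. The existence of an invertible $\Psi$, which Nguyen et al. (2023) attribute to Assumption 4, is thus a separate hypothesis of their construction. There is only one class here, and Theorem 3.5 still recovers both policies up to a single relabeling.

## 5. CONCLUSIONS AND FUTURE WORK

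We derived the two theorems of Nguyen et al. (2023) from a single cancellation rule. Under Assumptions 1–5, the same rule recovers both policies from exact moments, up to one unavoidable relabeling per class. We have not analyzed sampling error. Finite-sample bounds for a rank-truncated version of Steps 1–3, and a weakening of Assumption 4, are natural next questions.

## Appendix A. THE REMAINING AMBIGUITY

This appendix shows that Theorem 3.5 is sharp. No proof in Section 3 depends on it.

*Proposition A.1.* Let Assumptions 1–5 hold, and let $\mathcal P_s$ be any permutation matrices that are constant on each class. With the same environment and a suitable initial law, the policies defined by (6) satisfy Assumptions 1–5 and generate the same law of $(S_t,A_t)_{t\ge1}$. If $\omega\ge2$ and there are at least two classes, this law does not determine the policies up to a single relabeling.

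**Proof.** All predecessors of $s'$ lie in one class, so (6) defines $\bar\Pi^{hi}_{s'}$ unambiguously. Write $\mathcal P_se_o=e_{\sigma_s(o)}$ and set $\bar O_t=\sigma_{S_t}(O_t)$. For $s\to s'$,

$$\bar\Pi^{lo}_s[\sigma_s(o),a]=\Pi^{lo}_s[o,a],\qquad\bar\Pi^{hi}_{s'}[\sigma_s(o),\sigma_{s'}(o')]=\Pi^{hi}_{s'}[o,o'].$$

Comparing path probabilities factor by factor shows that $(\bar O_t,S_t,A_t)$ follows the model with the new policies. This process is stationary, and its states and actions are the original ones. Assumptions 1, 2, and 4 are clearly preserved. So is Assumption 3, because $\bar\Xi_{s'}=\Xi_{s'}\mathcal P_s^{\mathrm T}$ for any predecessor $s$ of $s'$.

Finally, $\mathcal P_s\Pi^{lo}_s=\mathcal P\Pi^{lo}_s$ forces $\mathcal P_s=\mathcal P$ by Assumption 1. Different permutations on two classes therefore give policies that no single relabeling produces. □
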